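# Short Multiparty Protocols and Unambiguous Grammars: Polynomial-Time Query Learning under Markov Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cut the $n$ arguments of a Boolean function into $k$ consecutive intervals, and let the $j$-th of $k$ players see every interval but the $j$-th. We show, for each fixed $k$, that if the players can compute the function with $c$ bits of communication wherever the cuts are made, then it can be learned with error $\varepsilon$ from non-adaptive queries, in time polynomial in $n$, $2^c$ and $1/\varepsilon$. The hypothesis is a circuit, and its error is measured under the uniform distribution or any given product or Markov distribution. In the same model, the words of length $n$ generated by an unknown unambiguous context-free grammar can be learned in time polynomial in $n$, $1/\varepsilon$ and the size of the grammar. Arbitrary context-free grammars can be learned in quasi-polynomial time, and deterministic one-way automata with a fixed number of heads in polynomial time. These results rest on a procedure that we call *reconciliation*. It combines $k$ approximations to a function, consulting the $j$-th only at points whose $j$-th interval comes from a small sample.

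## 1. Introduction

Suppose that a function $f$ of $n$ Boolean arguments is hidden from us, that we may ask for its values at points of our choosing, and that we want a small circuit that agrees with it at most points. In general this takes exponentially many queries, so we must ask what kind of structure makes it feasible.

Majewski and Pippenger [M] consider functions that are *quasi-symmetric*, that is, symmetric in the arguments on which they depend. They estimate this set of arguments by querying points spliced together from random points, and use the estimate to test for quasi-symmetry. One reason that these functions are simple is that little information has to cross any cut in the list of arguments: the right side needs to know only how many relevant $1$s lie on the left. Finite automata have the same feature, and the methods for learning them depend on it.

Those methods fail for the function $x_1x_n\oplus x_2x_{n-1}\oplus\cdots$, which a small pushdown automaton computes, but for which $\Omega(n)$ bits must cross the middle. If we make two cuts, however, then each term of this function misses one of the three intervals. Three players, each unable to see one interval, can therefore compute it with three bits of communication. We shall show that this much weaker kind of simplicity, for any fixed number of players, suffices for learning in polynomial time.

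We need some definitions. Let $\Sigma$ be an alphabet of $q\ge2$ symbols. A *Markov distribution* $\mu$ on $\Sigma^n$ is the law of a Markov chain whose transition probabilities may vary with the position. Every product distribution is of this kind. The *distance* between $f,g:\Sigma^n\to\{-1,1\}$ is $\Delta(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)]$.

An algorithm *learns* a class of functions if, given $\mu$, $\varepsilon$, $\delta$ and the parameters of the class, and allowed to query a member $f$, it outputs a circuit $h$ such that $\Delta(f,h)\le\varepsilon$ with probability at least $1-\delta$. It is *non-adaptive* if it chooses all its queries before receiving any answers. Drawing from an explicitly given distribution counts as an elementary operation. Our time bounds omit factors polynomial in $\log(2/\delta)$ and in the length of the description of $\mu$.

Fix $k\ge2$, and let $n\ge k$. Constants implicit in $O(\cdot)$ may depend on $k$. A *split* $\pi=(I_1,\ldots,I_k)$ is a partition of $\{1,\ldots,n\}$ into $k$ non-empty consecutive intervals. A *cylinder product* for $\pi$ is a product $v_1\cdots v_k$, where $v_j:\Sigma^n\to[-1,1]$ does not depend on the arguments in $I_j$. Let $\mathcal K_\pi(W)$ be the set of linear combinations of cylinder products whose coefficients have absolute values summing to at most $W$.

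For positive integers $W$ and $\Lambda$, we say that $f$ has *weight* $W$ and *spread* $\Lambda$ if for every split $\pi$ there is an $F\in\mathcal K_\pi(W)$ such that
$$1\le f(x)F(x)\le\Lambda\qquad\text{for all }x.$$
For a single split, this is the approximate cylinder intersection norm of Lee and Shraibman [L]. The representations for different splits need not be related, and the algorithm is given none of them.

In Sections 2, 3 and 4, we shall show that the functions of weight $W$ and spread $\Lambda$ can be learned non-adaptively in time
$$(qW/\varepsilon)^{O(1)}\,n^{O(\log 2\Lambda)}.$$
This is polynomial when the spread is bounded.

The algorithm predicts $f(x)$ from the values at points in which an interval of $x$ has been overwritten by a random sample, and predicts those values recursively. Two things stand in the way of a polynomial bound. First, a prediction consults polynomially many values, so a union bound would multiply the error by a polynomial factor at every level. Second, after $\log n$ levels a point may be spliced from $\log n$ samples, and there are too many such points. We remove the second difficulty by inserting steps that replace several spliced pieces by one. This forces different branches of the recursion to use different approximations to $f$. Reconciliation combines these approximations while multiplying their errors by only $O(\Lambda)$, which removes the first difficulty.

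In Section 5, we shall deduce that the following classes can be learned in the sense defined above.

1. Functions with a $c$-bit randomized $k$-party protocol for every split, in time $(2^cnq/\varepsilon)^{O(1)}$.
2. The words of length $n$ of a context-free grammar of size $s$, in time $(snq/\varepsilon)^{O(1)}$ if the grammar is unambiguous, and in time $(q/\varepsilon)^{O(1)}(sn)^{O(\log n)}$ in general.
3. The words of length $n$ accepted by a deterministic one-way automaton with $s$ states and a fixed number of heads, in time $(snq/\varepsilon)^{O(1)}$.

For two players, results of this kind go back to Angluin's algorithm for finite automata [A1] and its extension to functions of small rank across every cut by Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [B2]. Gopalan, Klivans and Meka [G2] used an approximate form of the same structure to learn functions of halfspaces under product distributions.

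The multiparty model is due to Chandra, Furst and Lipton [C1]. The closest earlier work on learning in it is that of Karchmer [K], who learns functions with short protocols for all balanced partitions in time about $2^{n-n/k}$. His algorithm tolerates arbitrary noise, while ours tolerates only an inverse-polynomial amount. Our result implies that functions with protocols of logarithmic cost can be approximated by circuits of polynomial size. Approximation is essential here, since Chattopadhyay, Krebs, Koucký, Szegedy, Tesson and Thérien [C2] construct functions of super-polynomial circuit complexity that have three-party protocols of constant cost.

For context-free grammars, the polynomial-time algorithms of which we are aware either receive information about parse trees, as in the work of Sakakibara [S], or apply to restricted families, as in the work of Ishizaka [I] and of Clark and Eyraud [C3]. Angluin and Kharitonov [A2] show, under cryptographic assumptions, that context-free grammars cannot be learned with queries in polynomial time under arbitrary distributions. We restrict the distribution instead, and we output a circuit rather than a grammar.

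The fitting procedure in Section 2 is assembled from known ideas: the inequality of Babai, Nisan and Szegedy [B1], its use for prediction as in [K], the method of Frank and Wolfe [F1], and the iterative proofs of weak regularity [F2, T]. Reconciliation and the recursion in Section 4 appear to be new. We leave open whether ambiguous grammars can be learned in polynomial time, and whether a constant rate of adversarial noise can be tolerated in polynomial time.

## 2. Fitting a Function

In this section we shall approximate a function by a combination of cylinder products built from its own restrictions.

Let $X=X_1\times\cdots\times X_m$, where $1\le m\le k$, be a finite set with a product distribution, and write $\langle u,v\rangle=\mathbf E_x\,u(x)v(x)$. A cylinder product on $X$ is a product $v_1\cdots v_m$, where $v_j:X\to[-1,1]$ does not depend on the $j$-th coordinate. (For $m=1$ it is a constant.) Let $U$ be a non-empty list of functions from $X$ to $[-1,1]$, which we call *features*. Let $\mathcal K(U,W)$ be the set of sums $\sum_i c_iu_iw_i$, where $u_i\in U$, each $w_i$ is a cylinder product, and $\sum_i|c_i|\le W$.

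For $y\in\{-1,1\}$ and real $z$, let $d(y,z)$ be the distance from $yz$ to the interval $[1,\Lambda]$. For $g:X\to\{-1,1\}$ and real-valued $h$, let
$$D(g,h)=\mathbf E_x\,d\bigl(g(x),h(x)\bigr).$$
If $yz\le0$, then $d(y,z)\ge1$. Taking $\operatorname{sgn}0=1$, we obtain
$$\Delta(g,\operatorname{sgn}h)\le D(g,h).\tag{2.1}$$
The intervals $[1,\Lambda]$ and $[-\Lambda,-1]$ differ by a translation through $\Lambda+1\le2\Lambda$, so
$$|D(f,h)-D(g,h)|\le2\Lambda\,\Delta(f,g),\tag{2.2}$$
however large the values of $h$ may be.

For $x,a\in X$ and $S\subseteq\{1,\ldots,m\}$, let $x^{S,a}$ be the point that agrees with $a$ in the coordinates in $S$ and with $x$ elsewhere. For $\rho:X\to[-1,1]$, let
$$B(\rho)=\mathbf E_{x,a}\prod_{S\subseteq\{1,\ldots,m\}}\rho(x^{S,a}),$$
where $x$ and $a$ are independent. Put $K=2^k$. For every cylinder product $w$,
$$B(\rho)\ge|\langle\rho,w\rangle|^{2^m}\ge|\langle\rho,w\rangle|^K.\tag{2.3}$$
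This is the inequality of [B1] (see also Raz [R]), and we recall its proof. For $m=1$ we have $B(\rho)=(\mathbf E\rho)^2$. For $m\ge2$, the Cauchy–Schwarz inequality in $(x_2,\ldots,x_m)$ removes $v_1$. It bounds $\langle\rho,w\rangle^2$ by the average, over $x_1$ and $a_1$, of the inner product of $\rho(x_1,\cdot)\rho(a_1,\cdot)$ with a cylinder product on $m-1$ coordinates. Induction and Jensen's inequality then give (2.3).

Let $\eta$ be the reciprocal of an integer greater than $1$. We smooth $d$ by setting $\ell=d^2/2\eta$ where $d\le\eta$, and $\ell=d-\eta/2$ elsewhere. Then $d-\eta/2\le\ell\le d$, and $\ell(y,z)$ is convex in $z$. Its derivative $\ell'(y,z)$ with respect to $z$ lies in $[-1,1]$ and has Lipschitz constant $1/\eta$. Set
$$A=\#U\,(W/\eta)^K,\qquad\gamma=\frac{\eta^2}{2A^2},\qquad N=\frac1{\gamma\eta}.$$

*Fit—Basic Step:* (0) Given $g:X\to\{-1,1\}$ and $h:X\to[-A,A]$, let $r(x)=-\ell'\bigl(g(x),h(x)\bigr)$, and let $\rho(x)$ be $r(x)$ rounded toward zero to a multiple of $\eta/A$. (1) Choose a *sample* $a\in X$ at random, and set
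$$\varphi(x)=\frac1{\#U}\sum_{u\in U}u(x)\prod_{S\ne\emptyset}(\rho u)(x^{S,a}).$$
(2) Return $h'=(1-\gamma)h+\gamma A\varphi$.

This step defines a function; we consider later which of its values have to be computed. Since $|\varphi|\le1$, we have $|h'|\le A$.

Fix $F\in\mathcal K(U,W)$, and let $\beta=\langle\rho,F\rangle$. We have
$$\mathbf E_a\langle\rho,A\varphi\rangle=(W/\eta)^K\sum_{u\in U}B(\rho u),$$
and every term of the sum is non-negative. If $\beta>\eta$, then $|\langle\rho u,w\rangle|\ge\beta/W$ for some feature $u$ and cylinder product $w$, so by (2.3) the right-hand side is at least $(\beta/\eta)^K\ge\beta$. Thus it is always at least $\beta-\eta$. Since $|r-\rho|\le\eta/A$ and $|A\varphi-F|\le2A$, it follows that
$$\mathbf E_a\langle r,A\varphi\rangle\ge\langle r,F\rangle-3\eta.\tag{2.4}$$

Write $L(h)=\mathbf E_x\,\ell\bigl(g(x),h(x)\bigr)$. The Lipschitz bound on $\ell'$ gives
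$$L(h')\le L(h)-\gamma\langle r,A\varphi-h\rangle+\frac{(2\gamma A)^2}{2\eta},$$
and the last term equals $\gamma\eta$. Convexity gives $\langle r,F-h\rangle\ge L(h)-L(F)$. Combining these inequalities with (2.4), we obtain
$$\mathbf E_a\,L(h')-L(F)\le(1-\gamma)\bigl(L(h)-L(F)\bigr)+4\gamma\eta.\tag{2.5}$$

The complete procedure repeats the basic step, and also records some new features.

*Fit:* (0) Given $g$, $U$, $W$ and $\eta$, set $h:=0$. (1) For $t=1,\ldots,N$, replace $h$ by the result of the basic step, using an independent sample $a_t$, and let $\rho_t$ be the function $\rho$ of that step. (2) Return $h$, together with the list $U'$ of the $N\,\#U$ features
$$x\mapsto u(x)\,(\rho_tu)(x^{\{1\},a_t})\qquad(u\in U,\ 1\le t\le N).$$

Initially $L(h)-L(F)\le1$. By (2.5), the final $h$ satisfies
$$\mathbf E\,L(h)-L(F)\le(1-\gamma)^N+4\eta\le e^{-1/\eta}+4\eta\le5\eta.$$
Passing from $\ell$ back to $d$ costs at most $\eta/2$, which proves the following lemma.

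*Lemma 2.1:* For every $g:X\to\{-1,1\}$ and every $F\in\mathcal K(U,W)$, the function $h$ returned by the fit satisfies $\mathbf E\,D(g,h)\le D(g,F)+6\eta$.

We shall also need to know what the new features accomplish, and where they consult $g$.

*Lemma 2.2:* (a) If $m=1$, then $h$ is a linear combination of the features in $U'$, with coefficients depending only on the parameters. If $m\ge2$, then for each $x_1\in X_1$ the function $h(x_1,\cdot)$ on $X_2\times\cdots\times X_m$ belongs to $\mathcal K\bigl(U'(x_1,\cdot),A\bigr)$.

(b) Let $\Gamma\subseteq X$ be a product set containing all the samples, and let $\Gamma'$ consist of the points of $\Gamma$ whose first coordinate is that of a sample. The values of $U'$ on $\Gamma$ can be computed from the values of $U$ on $\Gamma$ and of $g$ on $\Gamma'$, using a number of operations polynomial in $\#\Gamma$ and $N$.

*Proof:* The function $h$ is a combination of the products $u(x)\prod_{S\ne\emptyset}(\rho_tu)(x^{S,a_t})$. The coefficients are $\gamma(1-\gamma)^{N-t}A/\#U$, and their sum is at most $A$. In each product, $u(x)$ and the factor for $S=\{1\}$ together form a feature in $U'$. If $m=1$, there are no other factors. If $m\ge2$, every other $S$ contains some $j\ge2$, and its factor does not depend on $x_j$. For fixed $x_1$, these factors therefore form a cylinder product on $X_2\times\cdots\times X_m$. This proves (a).

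The set $\Gamma'$ is closed under all the maps $x\mapsto x^{S,a_t}$. Thus the successive values of $h$ and $\rho_t$ on $\Gamma'$ can be computed without leaving $\Gamma'$. Since $x^{\{1\},a_t}\in\Gamma'$ for every $x\in\Gamma$, this proves (b). $\square$

## 3. Reconciling Approximations

In this section we are given $k$ approximations $g_1,\ldots,g_k$ to a function $f$, all with values in $\{-1,1\}$. Their errors may be placed arbitrarily. We wish to predict $f(x)$, and we may consult $g_j$ only at points whose $j$-th coordinate comes from a sample. Assume at first that $X=X_1\times\cdots\times X_k$ carries a product distribution.

A fit to $g_1$ approximates $f$, but we are not allowed to evaluate it. By Lemma 2.2, however, we can evaluate its features, and once $x_1$ is fixed these features leave a problem with one coordinate fewer. We solve that problem with $g_2$, and continue in the same way.

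*Reconciliation:* (0) Given $g_1,\ldots,g_k$, $W$ and $\eta$, let $U_0$ consist of the constant $1$, and set $W_0:=W$. (1) For $j=1,\ldots,k$, perform steps (2) and (3). (2) Compute the parameters $A_j$ and $N_j$ of a fit from $\#U_{j-1}$, $W_{j-1}$ and $\eta$. Choose $N_j$ new independent samples from $X$, and set $W_j:=A_j$. (3) For each value of $(x_1,\ldots,x_{j-1})$, perform a fit on $X_j\times\cdots\times X_k$, using the corresponding restrictions of $g_j$ and $U_{j-1}$, the weight $W_{j-1}$, and coordinates $j,\ldots,k$ of the samples just chosen. Together these fits define a function $h_j$ and a list $U_j$ of features on $X$. (4) Return $g=\operatorname{sgn}h_k$.

Let $F\in\mathcal K(U_0,W)$, and put $h_0=F$. Fix the samples chosen before stage $j$, and fix $(x_1,\ldots,x_{j-1})$. The restriction of $h_{j-1}$ can play the part of $F$ in Lemma 2.1 for the corresponding fit of stage $j$. This holds by assumption for $j=1$, and by Lemma 2.2(a) for $j>1$. Averaging over what we have fixed gives
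$$\mathbf E\,D(g_j,h_j)\le\mathbf E\,D(g_j,h_{j-1})+6\eta.$$
Applying (2.2) on each side yields
$$\mathbf E\,D(f,h_j)\le\mathbf E\,D(f,h_{j-1})+4\Lambda\,\Delta(f,g_j)+6\eta.$$
Summing over $j$ and using (2.1), we obtain
$$\mathbf E\,\Delta(f,g)\le D(f,F)+6k\eta+4\Lambda\sum_{j=1}^k\Delta(f,g_j).\tag{3.1}$$

Next we consider the cost. Each stage increases the parameters polynomially, and there are only $k$ stages, so all the $A_j$, $N_j$ and $\#U_j$ are at most $(W/\eta)^{O(1)}$. For $x\in X$, let $\Gamma(x)$ be the set of points whose $i$-th coordinate, for each $i$, is that of $x$ or that of some sample. Let $\Gamma_j(x)$ consist of the points of $\Gamma(x)$ whose $j$-th coordinate is that of a sample. These sets also have at most $(W/\eta)^{O(1)}$ points.

Lemma 2.2(b), applied for each value of the first $j-1$ coordinates that occurs in $\Gamma(x)$, computes $U_j$ on $\Gamma(x)$ from $U_{j-1}$ on $\Gamma(x)$ and $g_j$ on $\Gamma_j(x)$. The case $m=1$ of Lemma 2.2(a) then gives $h_k(x)$. Every feature is a product of fewer than $2^k$ rounded values, so all the numbers involved are rationals of polynomial length.

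Finally, let $\mu$ be a Markov distribution on $\Sigma^n$, and let $\pi=(I_1,\ldots,I_k)$ be a split. Regard the block of symbols in $I_j$ as the $j$-th coordinate. Let $\sigma(x)$ be the list of the last symbols of the first $k-1$ blocks of $x$. Given $\sigma(x)$, the blocks are independent, by the Markov property.

We perform a separate reconciliation for each of the at most $q^{k-1}$ values of $\sigma$ that have positive probability, drawing its samples from the conditional distribution. We define $g(x)$ by the reconciliation belonging to $\sigma(x)$, and put $g(x)=1$ if there is none. Averaging (3.1) over $\sigma$ gives the following lemma.

*Lemma 3.1:* Let $\mu$ be a Markov distribution and $\pi$ a split. Reconciliation draws $(qW/\eta)^{O(1)}$ samples, without consulting $g_1,\ldots,g_k$, and defines a function $g$ that satisfies (3.1) for every $f$ and every $F\in\mathcal K_\pi(W)$. The value $g(x)$ can be computed in time $(qW/\eta)^{O(1)}$, given access to $g_1,\ldots,g_k$. Every point at which this computation consults $g_j$ agrees with a sample on $I_j$, and agrees with $x$ or with a sample on each other interval.

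Note that the coefficient $4\Lambda$ in (3.1) depends on neither $W$ nor $\eta$. This will allow us to nest reconciliations to logarithmic depth.

## 4. Learning Functions of Small Weight

In this section we present the learning algorithm. We begin with a tree, depending only on $n$ and $k$, that determines which splits are used.

A *pattern* is a partition of $\{1,\ldots,n\}$ into intervals, called *pieces*, each marked either *live* or *frozen*. Let $\lambda(P)$ be the number of positions in the live pieces of the pattern $P$. The frozen pieces will be those on which the original point has been overwritten by samples.

*Pattern Tree:* (0) The pattern at the root has a single piece, which is live. (1) A node $P$ with $\lambda(P)<k$ is a leaf. (2) Any other node $P$ receives a split $\pi_P=(I_1,\ldots,I_k)$. If $P$ has at least $2k$ pieces, it is a *merging* node, and each $I_j$ is chosen to be a union of at least two pieces. Otherwise it is a *dividing* node, and each $I_j$ is chosen to contain at least $\lfloor\lambda(P)/k\rfloor\ge\lambda(P)/2k$ live positions. (3) The node $P$ has children $P_1,\ldots,P_k$. One piece of $P_j$ is $I_j$, which is frozen. The others are the non-empty intersections of pieces of $P$ with the intervals $I_i$ for $i\ne j$, and they keep their marks.

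A child of a dividing node has at most $(2k-1)+(k-1)$ pieces, and a child of a merging node has fewer pieces than its parent. Thus no pattern has more than $3k-2$ pieces, and at most $k-1$ merging nodes occur consecutively on any path.

The quantity $\lambda$ never increases along a path, and each dividing node multiplies it by at most $1-1/2k$. Since $\lambda\ge2$ at every dividing node, a path contains at most $1+2k\ln(n/2)\le2k\ln n$ of them. The root is a dividing node, so the height $H$ of the tree is at most $2k^2\ln n$. Put
$$R=(4k\Lambda)^H\le n^{2k^2\ln(4k\Lambda)}.$$
The tree has at most $2k^H\le2R$ nodes.

*Learning Algorithm:* (0) Given $W$, $\Lambda$, $\mu$ and $0<\varepsilon<1$, set $\eta=1/\lceil6kR/\varepsilon\rceil$ and construct the pattern tree. (1) Independently for each internal node $P$, draw the samples for a reconciliation with split $\pi_P$. Let $\mathcal A$ be the set of all these samples. (2) For each leaf $P$, query $f$ at every point that agrees, on each frozen piece of $P$, with some member of $\mathcal A$. (Different pieces may use different members.) (3) For a leaf $P$, define $g_P=f$. For an internal node $P$, define $g_P$ to be the reconciliation of $g_{P_1},\ldots,g_{P_k}$. (4) Return a circuit for the function $h$ defined at the root.

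We first bound the error. For an arbitrary function $f$, define its *defect* to be
$$\kappa=\max_\pi\ \min_{F\in\mathcal K_\pi(W)}D(f,F).$$
Let $e_t$ be the largest value of $\mathbf E\,\Delta(f,g_P)$ over nodes $P$ whose subtrees have height at most $t$. Then $e_0=0$. The samples at a node are independent of the functions defined at its children, so Lemma 3.1 gives
$$e_t\le\kappa+6k\eta+4k\Lambda\,e_{t-1}.$$
Hence
$$\mathbf E\,\Delta(f,h)\le R(\kappa+6k\eta)\le\varepsilon+R\kappa.$$

We next show that $h$ can be evaluated quickly from the answers obtained in step (2). Fix $x\in\Sigma^n$. Say that a point $y$ *matches* $P$ if it agrees with a member of $\mathcal A$ on each frozen piece, and with $x$ or a member of $\mathcal A$ on each live piece. The point $x$ matches the root, and at most $(\#\mathcal A+1)^{3k}$ points match any node.

Suppose that $y$ matches $P$, and that the computation of $g_P(y)$ consults $g_{P_j}$ at $z$. We claim that $z$ matches $P_j$. By Lemma 3.1, $z$ agrees with a sample on the frozen piece $I_j$. Every other piece of $P_j$ has the form $Q\cap I_i$, where $Q$ is a piece of $P$ with the same mark. On $I_i$, the point $z$ agrees either with a sample or with $y$, and in both cases the condition for $Q\cap I_i$ holds. This proves the claim.

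We can therefore work from the leaves to the root, tabulating each $g_P$ on the points that match $P$. Whatever $x$ may be, every point that matches a leaf was queried in step (2).

A leaf has fewer than $k$ live positions, so the number of queries is at most $2R\,q^{k-1}(\#\mathcal A)^{3k}$. Since $\#\mathcal A\le2R\,(qW/\eta)^{O(1)}$, both the number of queries and the time needed to evaluate $h$ are $(qWR/\varepsilon)^{O(1)}$. The evaluation procedure, with the samples and answers built in, can be converted to a circuit with polynomial overhead. We have proved the following theorem.

*Theorem 4.1:* Fix $k\ge2$. Given a Markov distribution and query access to any $f:\Sigma^n\to\{-1,1\}$, the learning algorithm makes non-adaptive queries and runs in time $(qW/\varepsilon)^{O(1)}n^{O(\log2\Lambda)}$. It returns a circuit $h$ with
$$\mathbf E\,\Delta(f,h)\le\varepsilon+n^{2k^2\ln(4k\Lambda)}\,\kappa,$$
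where $\kappa$ is the defect of $f$.

A function of weight $W$ and spread $\Lambda$ has defect $0$. For such a function, run the algorithm $\lceil\log_2(2/\delta)\rceil$ times with $\varepsilon/4$ in place of $\varepsilon$. By Markov's inequality, some run has error at most $\varepsilon/2$, except with probability $\delta/2$. Querying $O\bigl(\varepsilon^{-2}\log(2/\delta)\bigr)$ further random points estimates all the errors to within $\varepsilon/4$, again except with probability $\delta/2$. Returning the circuit with the smallest estimate gives our main result.

*Theorem 4.2:* For each fixed $k\ge2$, the functions of weight $W$ and spread $\Lambda$ can be learned non-adaptively, under any given Markov distribution, in time $(qW/\varepsilon)^{O(1)}n^{O(\log2\Lambda)}$.

We close this section with two observations. First, by (2.2), a function within distance $\tau$ of this class has defect at most $2\Lambda\tau$. For bounded spread, Theorem 4.1 therefore tolerates adversarial corruption of a set of inverse-polynomial measure.

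Second, the theorem has a consequence for testing, by the usual passage from learning (see Goldreich, Goldwasser and Ron [G1]). Let $\mathcal G$ be any non-empty set of functions of weight $W$ and bounded spread. Each member is within $\varepsilon/4$ of a circuit described by $M=(nqW/\varepsilon)^{O(1)}$ bits. Hence some $2^{O(M)}$ members of $\mathcal G$ come within $\varepsilon/2$ of all the others. By Hoeffding's inequality, $O\bigl(\varepsilon^{-2}(M+\log(1/\delta))\bigr)$ random queries then determine the distance of an arbitrary function from $\mathcal G$ to within $\varepsilon$, except with probability $\delta$. This bounds only the number of queries, and unlike the tests in [M], the resulting test has two-sided error.

## 5. Learning Protocols, Grammars and Automata

In this section we shall bound the weight and spread of three classes of functions. We identify a set of words of length $n$ with the function that is $1$ on the set and $-1$ elsewhere. A *cylinder intersection* is a set defined by conditions each of which ignores some interval of the split. Its indicator is a cylinder product.

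We begin with protocols. Given a split, player $j$ sees all the arguments outside $I_j$. The players broadcast at most $c$ bits in all, and this transcript determines the output. In a deterministic protocol, the inputs that produce a given transcript form a cylinder intersection, since each player can check that his own messages are consistent with it. The output therefore belongs to $\mathcal K_\pi(2^c)$.

If the players share random bits, their expected output $P$ also belongs to $\mathcal K_\pi(2^c)$, by convexity. If they err with probability at most $1/3$ on each input, then $1\le3fP\le3$. Thus a function with such a protocol for every split has weight $3\cdot2^c$ and spread $3$.

*Theorem 5.1:* For each fixed $k\ge2$, the functions that have, for every split, a $c$-bit randomized $k$-party protocol with error at most $1/3$ can be learned non-adaptively, under any given Markov distribution, in time $(2^cnq/\varepsilon)^{O(1)}$.

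The quasi-symmetric functions satisfy the hypothesis with $k=2$ and $c=O(\log n)$. For general $k$, so does any symmetric function of a set of monomials of degree less than $k$, because each monomial is visible to some player (Håstad and Goldmann [H]).

The bound cannot be improved except in its exponent. Every function of the first $c-1$ Boolean arguments has a $c$-bit protocol, and every polynomial of degree less than $k$ modulo $2$ has a $k$-bit protocol. Under the uniform distribution and for a small constant $\varepsilon$, counting shows that these two classes require $\Omega(2^c)$ and $\Omega(n^{k-1})$ queries, respectively.

Next we consider grammars, for which three intervals suffice. Let $G$ be a grammar in Chomsky normal form, with $s$ rules and start symbol $Z$. (Any context-free grammar can be brought to this form with a polynomial increase in size and no increase in ambiguity.) Fix a split $(I_1,I_2,I_3)$.

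In any parse tree of a word $x$ of length $n$, there is a unique lowest node whose span meets both $I_1$ and $I_3$. Suppose that this node uses the rule $V\to V'V''$, and that its children span the positions $[i,j]$ and $[j+1,l]$. Since neither child meets both $I_1$ and $I_3$, we have
$$i\in I_1,\qquad j\notin I_3,\qquad j+1\notin I_1,\qquad l\in I_3.$$
Call a rule together with three positions satisfying these conditions a *junction*. There are at most $sn^3$ junctions. The word $x$ has a parse tree with a given junction if and only if
$$V''\Rightarrow^*x_{j+1}\cdots x_l,\qquad Z\Rightarrow^*x_1\cdots x_{i-1}\,V\,x_{l+1}\cdots x_n,\qquad V'\Rightarrow^*x_i\cdots x_j.$$
This is the familiar division of a derivation into inside and outside parts. The first condition ignores $I_1$, the second ignores $I_2$, and the third ignores $I_3$. Each junction therefore defines a cylinder intersection.

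Let $J(x)$ be the number of these cylinder intersections that contain $x$. If $G$ does not generate $x$, then $J(x)=0$. If it does, then $J(x)$ is at least $1$, at most $sn^3$, and at most the number of parse trees of $x$. Taking $F=2J-1$, we see that the language has weight $2sn^3+1$ and spread $2b-1$, where $b\ge1$ is any upper bound on $J$ for all splits.

*Theorem 5.2:* Under any given Markov distribution, the words of length $n$ generated by an unknown grammar with at most $s$ rules in Chomsky normal form can be learned non-adaptively in time $(q/\varepsilon)^{O(1)}(sn)^{O(\log n)}$. If the grammar is unambiguous, or more generally if every word has at most a fixed number of parse trees, the time is $(snq/\varepsilon)^{O(1)}$.

Finally, consider a deterministic automaton with $s$ states and $p$ read-only heads, none of which ever moves left. The heads start at position $1$, and position $n+1$ holds an end marker. The next state, and the set of heads that advance, may depend arbitrarily on the current state, the positions of the heads and the symbols under them. The automaton accepts by halting in an accepting state. It has $C=s(n+1)^p$ configurations.

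Take $k=p+1$, fix a split, and count the end marker as part of the last interval. Call a step a *crossing* if some head passes from one interval to the next. A computation has at most $p^2$ crossings, so there are at most $(C+1)^{p^2}$ possibilities for the sequence of configurations that immediately follow them.

Fix such a sequence, and place the initial configuration before it. A word is accepted with this sequence if and only if the next crossing from each listed configuration leads to its successor, and the automaton accepts from the last one without another crossing. Each of these conditions involves only the at most $p$ intervals that contain heads, and so ignores some interval. The accepted words thus form a disjoint union of at most $(C+1)^{p^2}$ cylinder intersections. This gives weight $2(C+1)^{p^2}+1$ and spread $1$.

*Theorem 5.3:* For each fixed $p$, the words of length $n$ accepted by an unknown deterministic one-way automaton with $p$ heads and at most $s$ states can be learned non-adaptively, under any given Markov distribution, in time $(snq/\varepsilon)^{O(1)}$.

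These classes can also be combined. A bound on weight and spread for $k$ intervals remains valid for any larger number, as we see by uniting adjacent intervals. A product of cylinder products is again a cylinder product. Expanding a Boolean combination of $t$ functions of weight $W$ and spread $1$ as a multilinear polynomial therefore shows that it has weight $(W+1)^t$ and spread $1$. In particular, Theorem 4.2 learns in polynomial time any Boolean combination of a fixed number of unambiguous context-free languages, automata with a fixed number of one-way heads, and quasi-symmetric functions.
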